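\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\HH}{\mathbb H}
\newcommand{\RR}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cG}{\mathcal G}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1.} }
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf Random Weighting for Nonparametric Posterior Distributions:
Higher-Order Accuracy under Gaussian Process Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{14cm}
\noindent\textbf{Abstract} We study the posterior distribution of a vector of
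means $\int a\,dP$, with $a$ bounded and nondegenerate, when a density on a
compact space has a logistic Gaussian process prior. We prove a finite-sample
Edgeworth expansion in total variation. Its error bound depends on the prior
only through how well the reproducing kernel Hilbert space (RKHS) approximates
$a$. Now let the data be i.i.d., with log-density in the support of the prior.
If all products of at most three coordinates of $a$ lie in the RKHS, up to
constants, then the standardized posterior is almost surely within $o(n^{-1})$
of the standardized Dirichlet$(1,\dots,1)$-weighted sample mean. Under a further
smoothness condition on $a$ and a mild prior mass condition, an explicit shift
of the weighted mean has error $o(n^{-1/2})$ and needs no posterior computation.
For periodic Mat\'ern priors with RKHS of Sobolev order $r$ and prior mass rate
$o(n^{-1/4})$, a shifted weighted mean attains $o(n^{-1/2})$ for all $a$ of
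H\"older smoothness $s$ if and only if $s>r/2$.\\
\noindent\textbf{Keywords} Bayesian bootstrap; Bernstein--von Mises theorem;
Edgeworth expansion; Gaussian process prior; random weighting.\\
\noindent\textbf{Mathematics Subject Classification (2020)} Primary 62G20,
62E20; Secondary 62F15, 62G09.
\end{minipage}
\end{center}

\section{Introduction}

Higher-order approximation of posterior distributions is well understood in
regular parametric models; see Johnson (1970), Ghosh et al.\ (1982), and Kolassa
and Kuffner (2020). The random weighting method of Rubin (1981) and Zheng (1987)
turns such approximations into simulation procedures with independent draws. For
a scalar parameter, Zhou (2012) showed that a cubic transformation of a
Dirichlet-weighted sum of scores approximates the standardized posterior
distribution function with error $o(n^{-1/2})$. That paper raises multivariate
problems, more complicated posteriors and posterior moments as further targets.
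Related parametric results are in Newton and Raftery (1994) and Pompe (2021).

The need for such procedures is greatest when the parameter is a function. Let
$X_1,\dots,X_n$ be drawn from a distribution $P$ with density proportional to
$e^{W}$, where $W$ is a Gaussian process (Leonard, 1978; Lenk, 1988), and let the
quantity of interest be a vector of means $Pa=\int a\,dP$. Its posterior is a
marginal of a nonconjugate infinite-dimensional distribution. The parametric
results rest on Laplace's method and do not apply to it.

Existing theory for nonconjugate posteriors of this kind mainly concerns the
normal approximation. Rivoirard and Rousseau (2012) and Castillo and Rousseau
(2015) prove weak convergence to a normal law for functionals of a density. In
semiparametric regression, Yang et al.\ (2015) bound the error of the normal
approximation by $\sqrt n\rho_n^2$, up to logarithms, where $\rho_n$ is the
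contraction rate. This bound is never of smaller order than $n^{-1/2}$. Spokoiny
and Panov (2019) give Gaussian approximations with errors governed by an
effective dimension, and Rosa (2026) derives semiparametric Bernstein--von Mises
theorems from Stein's method. As for random weighting, Lo (1987) and C.-S. Weng
(1989) established first- and second-order agreement with the posterior under the
conjugate Dirichlet process prior, and Yiu et al.\ (2023) use Dirichlet weights to
remove the bias of nonparametric posteriors. We know of no Edgeworth expansion
for a logistic Gaussian process posterior, and of no result that random weighting
approximates it better than a normal law does.

We obtain both. The expansion holds in total variation, for any Gaussian process
with continuous paths and any sample with a nondegenerate predictive covariance.
No dimension or entropy enters its remainder. For sufficiently smooth $a$, and a
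true log-density in the support of the prior, the standardized posterior agrees
with the standardized randomly weighted mean up to $o(n^{-1})$. Thus, to third
order, the prior affects only location and scale. This needs no transformation of
the weighted mean, and no smoothness of the true density beyond what membership
in the support implies. Under additional conditions we identify the location
shift and the $n^{-1/2}$ term in the coverage of credible bounds. For periodic
Mat\'ern priors with rate $o(n^{-1/4})$, we find the exact smoothness of $a$ at
which second-order accuracy of a shifted weighted mean is lost.

The proof integrates by parts along finitely many directions of the RKHS, and
controls the remaining directions with the inequality of Brascamp and Lieb (1976).
The idea of iterating Stein's equation is due to Barbour (1986). Its combination
with integration by parts on a Gaussian space is treated in Nourdin and Peccati
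(2012). For parametric posteriors, Stein's identity was used by R. C. Weng (2010)
and Fischer et al.\ (2022).

Section 2 states the conditions and the theorems, and Section 3 discusses their
scope. All proofs are in the Appendix.

\section{Conditions and the Main Results}

Let $\cX$ be a compact metric space and $\mu$ a Borel probability measure with
full support. For $w\in C(\cX)$, let $P_w$ have $\mu$-density
$p_w=e^w/\int e^w d\mu$. The prior $\Pi$ is the law of a centered Gaussian element
$W$ of $C(\cX)$, and $P=P_W$. Subtracting $\int Wd\mu$ from $W$ does not change
$P$, so we assume that $\int Wd\mu=0$. Let $K$ be the covariance kernel and $\HH$
the RKHS of $W$. Put $\HH_1=\HH+\RR$, and extend the inner product of $\HH$ to
$\HH_1$ by ignoring additive constants. For bounded measurable $g$ define
\[
\delta_n(g)=\inf_{h\in\HH_1}\big\{\|g-h\|_\infty+n^{-1/2}\|h\|_\HH\big\}.
\]
If $g\in\HH_1$, then $\delta_n(g)=O(n^{-1/2})$.

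Fix a bounded measurable $a=(a_1,\dots,a_k):\cX\to\RR^k$. Let $\cG_j$ be the set of
products of at most $j$ coordinates of $a$, repetitions allowed, and let
$\delta_n(\cG_j)=\max_{g\in\cG_j}\delta_n(g)$. The symbols $E$, $\Var$ and $\Cov$
without subscripts are conditional on the data. Write $P_n$ for the empirical
distribution, $\bar P=EP$ for the predictive distribution, and
\[
P^\star=\sum_{i=1}^nV_i\delta_{X_i},\qquad
(V_1,\dots,V_n)\sim\text{Dirichlet}(1,\dots,1),
\]
with weights independent of the data. The total variation distance is denoted by
$\TV$. A random vector appearing as its argument stands for its conditional law
given the data.

For a probability measure $F$ on $\cX$, let $\Sigma_F$ and $\kappa^F$ be the
covariance matrix and the third central moment tensor of $a$ under $F$. Let $Q_F$
be the signed measure on $\RR^k$ with density
\begin{equation}\label{Q}
\phi_{\Sigma_F}-\frac1{3\sqrt n}\sum_{i,j,l}\kappa^F_{ijl}\,
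\partial_i\partial_j\partial_l\phi_{\Sigma_F},
\end{equation}
where $\phi_\Sigma$ is the $N(0,\Sigma)$ density. The first theorem assumes
nothing about how the data were generated.

\begin{theorem}\label{t1}
Let $X_1,\dots,X_n$ be any points of $\cX$. If $|a|\le M$ and
$\Sigma_{\bar P}\ge M^{-1}I$, then
\[
\TV\big(\sqrt n(Pa-\bar Pa),\,Q_{\bar P}\big)\le C\{\delta_n(\cG_1)^2+n^{-1}\},
\]
where $C$ depends only on $k$ and $M$.
\end{theorem}

Lemma \ref{hermite} gives a corresponding expansion of every order. For the
comparison with random weighting we fix the prior and use the following
conditions.

\medskip
A1. $X_1,X_2,\dots$ are i.i.d.\ from $P_0=P_{w_0}$, with density $p_0$, where $w_0$
belongs to the support of $\Pi$ in $C(\cX)$.

A2. $\Sigma_{P_0}$ is nonsingular.

\medskip\noindent
Under A1 there is always a sequence $\rho_n\to0$ such that
\begin{equation}\label{rate}
\Pi(\|W-w_0\|_\infty<\rho_n)\ge e^{-n\rho_n^2},\qquad n\rho_n^2\ge\log n.
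\end{equation}
We fix one. It is the prior mass rate of van der Vaart and van Zanten (2008). Some
statements need further conditions.

\medskip
A3. $\cG_3\subset\HH_1$.

A4. Up to an additive constant, $a=\int K(\cdot,y)\nu(y)\mu(dy)$ for a bounded
measurable $\nu:\cX\to\RR^k$ with $\int\nu\,d\mu=0$.

A5. $\rho_n^2\log n\to0$.

\medskip
For example, take $\cX=(\RR/\mathbb Z)^d$ with Lebesgue measure and the periodic
Mat\'ern kernel
\begin{equation}\label{matern}
K(x,y)=\sum_{l\in\mathbb Z^d\setminus\{0\}}(1+|l|^2)^{-r}e^{2\pi il\cdot(x-y)},
\qquad r>d/2.
\end{equation}
Then $\HH_1$ is the Sobolev algebra $H^r$. Condition A1 holds for every positive
continuous density, and A3 for every $a\in H^r$. Writing $\mathcal C^s$ for the
H\"older--Zygmund space, A4 holds for $a\in\mathcal C^s$ with $s>2r$. If
$w_0\in\mathcal C^\beta$ with $\beta>0$, the standard calculation of van der Vaart
and van Zanten (2008), with the small ball bound of Li and Linde (1999), gives
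$\rho_n=Cn^{-\min(\beta,\,r-d/2)/(2r)}$. Hence A5 holds.

Define the standardized posterior variable and the standardized weighted mean by
\[
Y_n=\Cov(Pa)^{-1/2}(Pa-\bar Pa),\qquad
Y_n^\star=\sqrt{n+1}\,\Sigma_{P_n}^{-1/2}\sum_{i=1}^nV_i\{a(X_i)-P_na\}.
\]

\begin{theorem}\label{t2}
Assume A1 and A2. The following statements hold almost surely.

(i) If $\delta_n(\cG_1)\to0$, then
$\TV(Y_n,Y_n^\star)=O\big(\delta_n(\cG_1)^2+\rho_n/\sqrt n\big)$.

(ii) Under A3,
\[
\lim_{n\to\infty}n\,\TV(Y_n,Y_n^\star)=0.
\]

(iii) Under A3 and A4, $\TV(Y_n,Y_n^\star)=O(\rho_n/n)$.

\noindent In each case the same rate holds for $E\psi(Y_n)-E\psi(Y_n^\star)$, for
every fixed polynomial $\psi$.
\end{theorem}

Theorem \ref{t2} uses the first two posterior moments. At second order the
posterior covariance is not needed, and under A4 the posterior mean can be
replaced by an explicit quantity.

\begin{theorem}\label{t3}
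Assume A1 and A2.

(i) With $\eta_n=n^{-1/2}+\delta_n(\cG_2)$, almost surely
\[
\TV\big(Pa,\ P^\star a+(\bar P-P_n)a\big)=O\big(\eta_n(\eta_n+\rho_n)\big).
\]

(ii) Assume also A3 to A5, and put $b=-\int\nu\log p_0\,d\mu$. For any estimators
with $\hat b_n\to b$ almost surely,
\[
\lim_{n\to\infty}\sqrt n\,\TV\Big(Pa,\ \sum_{i=1}^nV_ia(X_i)+\frac{\hat b_n}{n}\Big)=0
\qquad\text{a.s.}
\]

(iii) Under the conditions of (ii), let $k=1$ and let the law of $a(X_1)$ have a
nonzero absolutely continuous component, variance $\sigma^2$ and skewness
$\lambda$. For $0<\gamma<1$, the posterior $\gamma$-quantile $q_{n,\gamma}$ of $Pa$
satisfies
\[
P_0^n(P_0a\le q_{n,\gamma})=\gamma+\frac{\phi(\Phi^{-1}(\gamma))}{\sqrt n}
\Big(\frac b\sigma-\frac\lambda2\Big)+o(n^{-1/2}),
\]
where $\phi$ and $\Phi$ are the standard normal density and distribution function.
In particular, equal-tailed credible intervals have coverage error $o(n^{-1/2})$.
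\end{theorem}

One may take $\hat b_n=-\int\nu\log\hat p_n\,d\mu$ for any density estimator that
is almost surely uniformly consistent. Since the approximation is in total
variation, it carries over to every measurable function of $Pa$, such as a
variance or a correlation. The equation $b=\sigma\lambda/2$ is a nonparametric
counterpart of the matching condition of Welch and Peers (1963).

The last theorem shows that the term $\eta_n^2$ in Theorem \ref{t3}(i) cannot be
improved in general.

\begin{theorem}\label{t4}
Take the prior (\ref{matern}), and assume A1 and A2 with $\rho_n=o(n^{-1/4})$. Let
$\mathcal D_n(a)=\inf_{c\in\RR^k}\TV(Pa,P^\star a+c)$. The following statements hold
almost surely.

(i) If $a\in\mathcal C^s$ with $s>r/2$, then $\mathcal D_n(a)=o(n^{-1/2})$.

(ii) If $a\in\mathcal C^s$ with $0<s\le r/2$, then $\mathcal D_n(a)=O(n^{-s/r})$. For
the function $a(x)=\sum_{j\ge1}2^{-js}\cos(2\pi2^jx_1)$, which belongs to
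$\mathcal C^s$,
\[
\liminf_{n\to\infty}n^{s/r}\mathcal D_n(a)>0.
\]
\end{theorem}

The condition $\rho_n=o(n^{-1/4})$ holds when $r>d$ and $w_0\in\mathcal C^\beta$
for some $\beta>r/2$.

\section{Concluding remarks}

The parametric construction of Zhou (2012) needs a cubic transformation to bring
the skewness of a weighted sum into line with that of the posterior. Here the two
agree automatically. The reason is that the posterior and the Dirichlet weights
satisfy the same integration by parts formula, (\ref{ibp}) below, apart from one
term contributed by the prior. For $a$ in the RKHS that term is asymptotically
constant under the posterior, and so is absorbed by standardization.

Our results concern a fixed number of means and Gaussian priors without
hyperpriors. They do not cover functionals such as the entropy. The rate
$o(n^{-1})$ applies to standardized variables; for the sampler that uses no
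posterior moments we have proved $o(n^{-1/2})$. The threshold in Theorem \ref{t4}
comes from a deficit in the posterior variance, and we do not claim that it is
sharp after standardization.

\appendix
\setcounter{section}{1}
\setcounter{equation}{0}
\section*{Appendix: Proofs of Theorems}

Put $\eps=n^{-1/2}$ and $\ell(w)=\sum_i\log p_w(X_i)$. For $p<\infty$, let
$\|\cdot\|_p$ be the $L^p$ norm given the data. For $h\in\HH$ let $Uh$ be the
Wiener integral: $U$ is the linear isometry from $\HH$ into $L^2(\Pi)$ with
$UK(x,\cdot)=W(x)$. Set $U1=0$.

Call $F$ \emph{admissible} if $F=G(Pg_1,\dots,Pg_l,Uh_1,\dots,Uh_l)$, where the
$g_j$ are bounded, $h_j\in\HH_1$, and $G$ is a $C^1$ function which, together with
its gradient, has at most polynomial growth. Its derivative $\partial_hF$ in the
direction $h\in\HH_1$ is given by the chain rule and
\[
\partial_hPg=\Cov_P(g,h),\qquad \partial_hUh'=\langle h,h'\rangle_\HH .
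\]
Applied to a joint cumulant under $P$, the operator $\partial_h$ appends one more
argument $h$.

\begin{lemma}\label{calculus}
(i) For admissible $F$ and $h\in\HH_1$,
\begin{equation}\label{ibp}
E\,\partial_hF=E\big[F\{n(P-P_n)h+Uh\}\big].
\end{equation}

(ii) Let $Y=\sqrt nPg-\eps Uh$, with $g$ bounded and $h\in\HH_1$. Suppose that
$\Lambda$ is bounded and continuous on $C(\cX)$ and that, at every $w$,
\[
(\partial_fY)^2\le\Lambda(w)^2\{n\Var_{P_w}f+\|f\|_\HH^2\}
\quad\text{for all }f\in\HH .
\]
Then $\Var\psi(Y)\le E[\psi'(Y)^2\Lambda(W)^2]$ for every polynomial $\psi$.

(iii) For such $Y$, $\|Y-EY\|_p\le C_p(\|g\|_\infty+\eps\|h\|_\HH)$, where $C_p$
depends only on $p$.
\end{lemma}

\pf{Proof} Since $|\ell(w)|\le2n\|w\|_\infty$, Fernique's theorem shows that
$e^{\ell(W)}$ has all prior moments. Apply the Gaussian formula
$\int\partial_hG\,d\Pi=\int G\,Uh\,d\Pi$ to $G=Fe^\ell$, and use
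$\partial_h\ell=n(P_n-P)h$. This proves (i).

For (ii), let $(f_j)$ be an orthonormal basis of $\HH$ and put
$W_J=\sum_{j\le J}(Uf_j)f_j$. Then $W_J\to W$ uniformly, almost surely. Under the
prior $W_J$, the posterior of the coefficients has a density $e^{-\Psi}$ on
$\RR^J$, and the Hessian of $\Psi$ is the quadratic form
$f\mapsto n\Var_Pf+\|f\|_\HH^2$ on the span of $f_1,\dots,f_J$. The Brascamp--Lieb
inequality states that, for such a density with positive definite Hessian,
\[
\Var F\le E[\nabla F^\top(\nabla^2\Psi)^{-1}\nabla F]
\]
for square integrable $C^1$ functions $F$. This gives (ii) for $W_J$. By Jensen's
inequality the exponential moments of $\|W_J\|_\infty$ are bounded by those of
$\|W\|_\infty$. All the integrands are therefore uniformly integrable under $\Pi$,
and we may let $J\to\infty$.

For (iii), the Cauchy--Schwarz inequality allows the constant choice
$\Lambda=\|g\|_\infty+\eps\|h\|_\HH$. With $Y_0=Y-EY$, part (ii) gives
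$EY_0^{2p}\le(EY_0^p)^2+p^2\Lambda^2EY_0^{2p-2}$ for integers $p\ge1$. Induction
on $p$ completes the proof.\done

\noindent\emph{The weighted measure obeys the same calculus.} Write
$V_i=Z_i/\sum_jZ_j$ with independent standard exponential $Z_i$. The sum
$\sum_jZ_j$ has mean $n$ and is independent of $V$. Let $\partial_h$ be
differentiation along $\log Z_i\mapsto\log Z_i+th(X_i)$, so that
$\partial_hP^\star g=\Cov_{P^\star}(g,h)$. For admissible functions $F$ of
$P^\star$, integration by parts gives
\[
E\,\partial_hF=E\Big[F\sum_i(Z_i-1)h(X_i)\Big]=E[F\,n(P^\star-P_n)h].
\]
The same independence and the Marcinkiewicz--Zygmund inequality give
\[
n\|P^\star g-P_ng\|_p\le\Big\|\sum_i(Z_i-1)\{g(X_i)-P_ng\}\Big\|_p
\le C_p\sqrt n\|g\|_\infty .
\]
So (i) and (iii) hold for $P^\star$ if we read $\HH_1$ as the space of all bounded
functions and set $\|\cdot\|_\HH=0$, $U=0$, $\delta_n=0$ and $\bar P=P_n$. The next
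three lemmas and Theorem \ref{t1} use only (i) and (iii). They therefore apply to
$P^\star$ as well.

\begin{lemma}\label{variance}
If $\|g\|_\infty\le M$, then
$|n\Var(Pg)-\Var_{\bar P}g|\le C_M\{\delta_n(g)^2+\eps^2\}$.
\end{lemma}

\pf{Proof} Choose $h$ with $\|g-h\|_\infty+\eps\|h\|_\HH\le\delta_n(g)+\eps$, and set
\begin{equation}\label{TSR}
T=\sqrt n(P-\bar P)g,\quad S=\sqrt n(P-P_n)h+\eps Uh,\quad R=T-S,\quad
D=\eps\partial_h .
\end{equation}
By (\ref{ibp}), $E[SF]=E[DF]$. In particular $ES=ER=0$. Up to a constant,
$R=\sqrt nP(g-h)-\eps Uh$, so $\|R\|_p\le C_p(\delta_n(g)+\eps)$. Also
$DT=\Cov_P(g,h)$ and $DS=\Var_Ph+\eps^2\|h\|_\HH^2$. Hence
\[
ET^2=E[S(2T-S)]+ER^2=E\Var_Pg-E\Var_P(g-h)-\eps^2\|h\|_\HH^2+ER^2 .
\]
Finally, $E\Var_Pg=\Var_{\bar P}g-\eps^2ET^2$, and $ET^2\le C_M$ by Lemma
\ref{calculus}(iii).\done

In the next two lemmas, the assumptions of Theorem \ref{t1} are in force, and
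$\eta=\eps+\delta_n(\cG_1)$ is smaller than a suitable $\eta_0(k,M)$. Constants
depend only on $k$, $M$ and the orders of the moments and expansions involved.
Lemma \ref{variance} gives
\begin{equation}\label{cov}
n\Cov(Pa)=\Sigma_{\bar P}+O(\eta^2).
\end{equation}
In the two proofs we replace $a$ by $\{n\Cov(Pa)\}^{-1/2}(a-\bar Pa)$. This affine
map has bounded coefficients, and after it $Y_n=\sqrt nPa$.

\begin{lemma}\label{hermite}
For each positive integer $m$ there is $N=N(k,m)$ such that the law of $Y_n$ is
within $C\eta^m$, in total variation, of the signed density
\[
q=\phi_I\sum_{|\alpha|\le N}\frac{E\He_\alpha(Y_n)}{\alpha!}\He_\alpha ,
\]
where the $\He_\alpha$ are the monic Hermite polynomials for $\phi_I$.
\end{lemma}

\pf{Proof} Put $l=m+k(m+1)$ and $N=4l$.

\emph{Step 1: one-dimensional projections.} Fix a unit vector $u$ and use
(\ref{TSR}) with $g=u\cdot a$, so that $T=u\cdot Y_n$. Put
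$B=DT-1=\Cov_P(g,h)-1$. Applying $E[SF]=E[DF]$ to $F=G\chi(T)$ gives
\begin{equation}\label{stein}
E\big[G\{T\chi(T)-\chi'(T)\}\big]=E[(DG+RG)\chi(T)]+E[BG\chi'(T)]
\end{equation}
whenever $G$ and $\chi(T)$ are admissible.

We have $\|T\|_p=O(1)$, $\|R\|_p=O(\eta)$ and $\|B-EB\|_p=O(\eps)$. Moreover,
\begin{equation}\label{EB}
EB=E[ST]-ET^2=-E[RT]=O(\eta).
\end{equation}
The function $h$ is bounded by a constant, and
\begin{equation}\label{DR}
DR=\Cov_P(g-h,h)-\eps^2\|h\|_\HH^2=O(\eta).
\end{equation}
Each further application of $D$ appends $h$ to a cumulant and multiplies it by
$\eps$. Thus $|D^jR|+|D^jB|\le C\eta^j$ for $j\ge1$, and so
\[
\|D^jR\|_p+\|D^jB\|_p\le C\eta^{(j+1)/2}\qquad(j\ge0).
\]
Start from $G=1$ and apply any $2l$ of the operations $G\mapsto DG+RG$ and
$G\mapsto BG$. The result is a sum of products of factors $D^jR$ and $D^jB$, and in
each product the numbers $j+1$ add up to $2l$. Its $L^2$ norm is therefore
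$O(\eta^l)$.

Let $\langle\cdot\rangle$ denote the standard normal expectation, and let
$\varphi$ be the sum of a bounded continuous function and a polynomial. Stein's
equation $t\chi-\chi'=\varphi-\langle\varphi\rangle$ has a unique solution of
polynomial growth. For bounded $\varphi$, both $\|\chi\|_\infty$ and
$\|\chi'\|_\infty$ are at most $4\|\varphi\|_\infty$ (Chen et al., 2011, Lemma
2.4). For $\varphi=\He_j$, $j\ge1$, the solution is $\He_{j-1}$. So $\chi$ and
$\chi'$ are of the same form as $\varphi$, with controlled bounds. For polynomials
$\psi$,
\[
\langle(t\chi-\chi')\psi\rangle=\langle\chi\psi'\rangle,\qquad
\langle\chi'\psi\rangle=\langle\chi(t\psi-\psi')\rangle .
\]
Consequently, if $\varphi$ is orthogonal to all polynomials of degree at most $j$,
then $\chi$ and $\chi'$ are orthogonal to those of degree at most $j-2$.

For real $s$, take
\[
\varphi(t)=e^{ist}-e^{-s^2/2}\sum_{j\le N}\frac{(is)^j}{j!}\He_j(t).
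\]
This function is orthogonal to all polynomials of degree at most $4l$, and its
coefficients are bounded uniformly in $s$. We can thus apply (\ref{stein}) $2l$
times in succession, all normal expectations along the way being zero. This yields
$|E\varphi(T)|\le C\eta^l$, uniformly in $s$ and $u$. By the identity
\begin{equation}\label{polar}
\frac{\He_j(u\cdot y)}{j!}=\sum_{|\alpha|=j}\frac{u^\alpha\He_\alpha(y)}{\alpha!},
\qquad|u|=1,
\end{equation}
the bound says that the Fourier transform $\hat q$ of $q$ satisfies
\begin{equation}\label{fourier}
\sup_{\xi\in\RR^k}|Ee^{i\xi\cdot Y_n}-\hat q(\xi)|\le C\eta^l .
\end{equation}

\emph{Step 2: smoothing.} Define $h_j$, $S_j$ and $D_j$ by (\ref{TSR}) with
$g=a_j$, and let $A_{ij}=D_iY_{n,j}=\Cov_P(h_i,a_j)$. As in (\ref{EB}),
$\|A-I\|_p=O(\eta)$. Let $\zeta\in[0,1]$ be a smooth function of $A$ that equals one
for $\|A-I\|\le1/4$ and zero for $\|A-I\|\ge1/2$. Then $E(1-\zeta)=O(\eta^m)$. Put
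$G=\zeta A^{-1}$. For a $C^1$ function $\varphi$ that is bounded and has bounded
gradient, and for $y\in\RR^k$, (\ref{ibp}) gives
\[
E[\zeta\,\partial_i\varphi(Y_n+y)]
=\sum_jE[\varphi(Y_n+y)(S_jG_{ij}-D_jG_{ij})]=O(\|\varphi\|_\infty).
\]
Integrating along a segment, we get $\TV(Y_n,Y_n+y)\le C(|y|+\eta^m)$. Hence
$\TV(Y_n,Y_n+\tau Z)\le C\eta^m$ for $\tau=\eta^m$ and an independent standard
normal vector $Z$. The coefficients of $q$ are bounded, so
$q_\tau=q*\phi_{\tau^2I}$ satisfies $\int|q_\tau-q|\le C\tau$.

By (\ref{fourier}) and Fourier inversion, the density of $Y_n+\tau Z$ differs from
$q_\tau$ by at most $C\eta^l\tau^{-k}$ everywhere. The integral of this bound over
the ball of radius $1/\eta$ is $O(\eta^m)$. Outside the ball, both densities have
absolute integral $O(\eta^m)$, since their absolute $m$th moments are
bounded.\done

\begin{lemma}\label{moments}
For a unit vector $u$, let $H_j=E\He_j(u\cdot Y_n)$, so that $H_0=1$ and
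$H_1=H_2=0$. Let $\mu_j=\bar P\{u\cdot\Sigma_{\bar P}^{-1/2}(a-\bar Pa)\}^j$. The
following estimates hold uniformly in $u$.

(i) $H_3=2\eps\mu_3+O(\eta^2)$, and $H_j=O(\eta^2)$ for $j\ge4$.

(ii) Suppose that $a_j\in\HH_1$ and $\|a_j\|_\HH\le M$ for all $j$. Put
$v^2=\max_j\Var(Ua_j)$ and $\omega=\eps^2\{v+\eps+\delta_n(\cG_2)^2\}$. Then, with
errors $O(\omega)$,
\[
H_3=2\eps\mu_3,\qquad H_4=\eps^2(6\mu_4-12),\qquad H_6=40\eps^2\mu_3^2,
\]
and $H_j=0$ for $j=5$ and $j\ge7$.
\end{lemma}

\pf{Proof} Keep the notation of Step 1. By (\ref{cov}), $\bar Pg=0$ and
$\bar Pg^j=\mu_j+O(\eta^2)$. Let $\kappa_j$ be the $j$th cumulant of $g$ under $P$.
It is a polynomial in $Pg,\dots,Pg^j$, and these variables have means
$\bar Pg,\dots,\bar Pg^j$ and fluctuations $O(\eps)$. Taylor's formula gives
\begin{equation}\label{kappa}
\|\kappa_3-\mu_3\|_p+\|\kappa_4-(\mu_4-3)\|_p=O(\eta),\qquad
E\kappa_3=\mu_3+O(\eta^2).
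\end{equation}
Write $e_j(G)=E[G\He_j(T)]$. Taking $\chi=\He_j$ in (\ref{stein}), we obtain
\begin{equation}\label{rec}
e_{j+1}(G)=e_j(DG+RG)+je_{j-1}(BG)=e_j(DG)+O(\eta\|G\|_2).
\end{equation}
In particular $H_j=O(\eta)$ for $j\ge1$, and
\begin{equation}\label{Hrec}
H_{j+1}=e_j(R)+je_{j-1}(B).
\end{equation}

(i) By (\ref{DR}) and Lemma \ref{calculus}(iii), $\|DR-EDR\|_2=O(\eps\eta)$. So for
$j\ge2$,
\[
e_j(R)=H_{j-1}\,EDR+O(\eta^2)=O(\eta^2).
\]
Next, $DB$ is $\eps$ times the joint cumulant of $(g,h,h)$, so
$\|DB-\eps\mu_3\|_2=O(\eps\eta)$. Hence for $j\ge1$,
\begin{equation}\label{eB}
e_j(B)=\eps\mu_3H_{j-1}+O(\eta^2)=\eps\mu_31_{\{j=1\}}+O(\eta^2).
\end{equation}
Substitution in (\ref{Hrec}) proves (i).

(ii) Now $\eta=O(\eps)$, and all the preceding estimates hold with the choice
$h=g$. With this choice,
\[
\|R\|_2=O(\eps v),\quad DR=-\eps^2\|g\|_\HH^2,\quad B=\kappa_2-1,\quad
D\kappa_j=\eps\kappa_{j+1}.
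\]
By (\ref{rec}), $e_1(R)=O(\eps^2)$, and $e_j(R)=O(\eps^3+\eps^2v)$ for $j\ge2$. By
(\ref{EB}), $EB=O(\eps^2)$, so the last expression in (\ref{eB}) is also valid for
$j=0$.

Apply (\ref{rec}) to $\kappa_3-E\kappa_3$, and use (\ref{kappa}) and part (i). For
$j\ge0$ this gives
\[
e_j(\kappa_3)=\mu_31_{\{j=0\}}+\eps(\mu_4-3)1_{\{j=1\}}
+2\eps\mu_3^21_{\{j=3\}}+O(\eps^2).
\]
Apply (\ref{rec}) to $B^2$. For $j\ge1$ this gives
\[
e_j(B^2)=2\eps\,e_{j-1}(B\kappa_3)+O(\eps^3)=2\eps^2\mu_3^21_{\{j=2\}}+O(\eps^3).
\]
Since $B=P(g^2)-1-\eps^2T^2$, Lemma \ref{variance} gives
\[
e_0(B^2)=\Var\{P(g^2)\}+O(\eps^3)=\eps^2(\mu_4-1)+O(\omega).
\]
Finally, the exact form of (\ref{rec}) shows that for $j\ge1$,
\[
e_j(B)=\eps\,e_{j-1}(\kappa_3)+(j-1)e_{j-2}(B^2)+O(\eps^2v).
\]
Thus, with errors $O(\omega)$, we have $e_1(B)=\eps\mu_3$,
$e_2(B)=\eps^2(2\mu_4-4)$, $e_4(B)=8\eps^2\mu_3^2$, and $e_j(B)=0$ for the other
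$j\ge1$. Now use (\ref{Hrec}).\done

\pf{Proof of Theorem \ref{t1}} If $\eta\ge\eta_0$, the bound holds for a large
enough $C$. Otherwise use Lemma \ref{hermite} with $m=2$. By (\ref{polar}), $H_j$ is
the restriction to the unit sphere of a homogeneous polynomial in $u$, with
coefficients proportional to the $E\He_\alpha(Y_n)$. Uniform bounds on the sphere
give bounds on these coefficients. So Lemma \ref{moments}(i) determines $q$ up to
$O(\eta^2)$ in $L^1$. Undoing the standardization gives (\ref{Q}) for $F=\bar P$,
with $n\Cov(Pa)$ in place of $\Sigma_{\bar P}$. By (\ref{cov}), exchanging these
two matrices costs $O(\eta^2)$.\done

It remains to compare $\bar P$ with $P_n$. Taking $F=1$ in (\ref{ibp}) shows that
$h\mapsto EUh$ is a bounded linear functional on $\HH$. Hence there is $m_n\in\HH$
with
\begin{equation}\label{mean}
n(P_n-\bar P)h=EUh=\langle h,m_n\rangle_\HH,\qquad h\in\HH_1 .
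\end{equation}
The choice $h=K(x,\cdot)$ shows that $m_n=EW$.

\begin{lemma}\label{sampling}
Assume A1, and fix a finite set $\cG$ of bounded functions. There are a constant $C$
and events $\Omega_n$ of $P_0^n$-probability $1-O(n^{-2})$ on which
\begin{equation}\label{contract}
\|m_n\|_\HH\le C\sqrt n\rho_n,\qquad E\TV(P,P_0)^2\le C\rho_n^2,\qquad
E\KL(P_0\|P)\le C\rho_n\sqrt{\log n},
\end{equation}
and on which every $g\in\cG$ satisfies
\begin{equation}\label{bias}
|(\bar P-P_n)g|\le C\{\delta_n(g)+\eps\}\rho_n,\qquad|(P_n-P_0)g|\le C\rho_n .
\end{equation}
\end{lemma}

\pf{Proof} Let $L=\ell-\ell(w_0)$. Let $\mathcal K$ be the Kullback--Leibler
divergence of the posterior from the prior, so that
$\mathcal K=EL(W)-\log\int e^Ld\Pi<\infty$. As in Zhang (2006), we use the
variational inequality $EG\le\mathcal K+\log\int e^Gd\Pi$. The choice $G=Um_n$
gives $\|m_n\|_\HH^2\le2\mathcal K$. Each probabilistic bound below fails with
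probability $O(n^{-2})$.

Average $\log(p_w/p_0)$ over $\Pi$ conditioned on $\|w-w_0\|_\infty<\rho_n$. The
resulting function is bounded by $2\rho_n$, and by Hoeffding's lemma its
$P_0$-mean is at least $-\rho_n^2/2$. Jensen's inequality, Hoeffding's inequality
and (\ref{rate}) then give
\begin{equation}\label{evidence}
\log\int e^Ld\Pi\ge-6n\rho_n^2,\qquad\text{and hence}\qquad EL(W)\ge-6n\rho_n^2 .
\end{equation}

By Markov's inequality, $\int e^{L(2w)}\Pi(dw)\le n^2$. For any $m\in\HH$, the
Cameron--Martin formula expresses this integral as
\[
e^{-\|m\|_\HH^2/8}\int e^{L(m+2w)-(Um)(w)/2}\,\Pi(dw).
\]
Restrict the integral to the symmetric ball $\|w\|_\infty<\rho_n$. By Anderson's
inequality and (\ref{rate}), this ball has prior mass at least $e^{-n\rho_n^2}$. On
it, Hoeffding's lemma gives
$\frac12\{L(m+2w)+L(m-2w)\}\ge L(m)-2n\rho_n^2$. Since $Um$ is odd, Jensen's
inequality yields
\[
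L(m)\le\|m\|_\HH^2/8+5n\rho_n^2\qquad\text{simultaneously for all }m\in\HH .
\]
The function $L$ is concave, so
$\mathcal K\le L(m_n)+6n\rho_n^2\le\mathcal K/4+11n\rho_n^2$. Thus
$\mathcal K\le15n\rho_n^2$, which proves the first bound in (\ref{contract}).

Let $\mathcal A(w)=\int\sqrt{p_wp_0}\,d\mu$. By Markov's inequality,
$\int e^{L/2}\mathcal A^{-n}d\Pi\le n^2$. The variational inequality and
(\ref{evidence}) give $E[-\log\mathcal A(W)]\le C\rho_n^2$. The second bound
follows, because $\TV(P_w,P_0)^2\le-2\log\mathcal A(w)$.

For the third bound, note that
\[
E\KL(P_0\|P)=-EL(W)/n+(P_n-P_0)(m_n-w_0).
\]
The norm of $P_n-P_0$ as a functional on $\HH$ is the norm of a centered average of
the bounded i.i.d.\ vectors $K(X_i,\cdot)$. Its mean is $O(\eps)$, and by the bounded
differences inequality it is at most $C\eps\sqrt{\log n}$. Hoeffding's inequality
bounds $|(P_n-P_0)w_0|$ in the same way, and the third bound follows.

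Finally, choose a nonrandom $h$ with
$\|g-h\|_\infty+\eps\|h\|_\HH\le\delta_n(g)+\eps$. By (\ref{mean}),
\[
(\bar P-P_n)g=-\langle h,m_n\rangle_\HH/n+(\bar P-P_0)(g-h)+(P_0-P_n)(g-h).
\]
Now (\ref{bias}) follows from (\ref{contract}), Hoeffding's inequality and
$\eps\sqrt{\log n}\le\rho_n$.\done

From now on we take $\cG=\cG_4$ and work on $\Omega_n$, with $n$ large. By the
Borel--Cantelli lemma, almost every sample sequence lies in $\Omega_n$ for all
large $n$. Put $\Delta_j=\max_{g\in\cG_j}|(\bar P-P_n)g|$. As
$\delta_n(g)\le\|g\|_\infty$, (\ref{bias}) gives $\Delta_4=O(\rho_n)$. Both
$\Sigma_{\bar P}$ and $\Sigma_{P_n}$ equal $\Sigma_{P_0}+O(\rho_n)$, so by A2 they
are bounded away from singularity.

\pf{Proof of Theorem \ref{t2}} Apply Lemma \ref{hermite} with $m=3$ to $P$ and to
$P^\star$, and let $H_j^\star$ be the Hermite moments of $u\cdot Y_n^\star$. By
(\ref{polar}),
\[
\TV(Y_n,Y_n^\star)\le C\eta^3+C\max_{j\le N}\sup_{|u|=1}|H_j-H_j^\star| .
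\]
Differences of moments are likewise bounded by finitely many of these suprema.
Lemma \ref{moments}(i) bounds each supremum by $C(\eta^2+\eps\Delta_3)$, which
proves (i).

Under A3 we have $\delta_n(\cG_3)=O(\eps)$, and so $\Delta_3=O(\eps\rho_n)$. Lemma
\ref{moments}(ii) now bounds each supremum by
\[
C(\omega+\eps\Delta_3+\eps^2\Delta_4)\le C(v+\rho_n)/n .
\]
It remains to estimate $v$. Let $h=\int K(\cdot,y)\nu(y)\mu(dy)$, where $\nu$ is
bounded, real-valued and has $\mu$-mean zero. For $f\in\HH$,
\[
|\partial_fUh|=\Big|\int\nu f\,d\mu\Big|=|\Cov_{P_0}(\nu/p_0,f)|
\le C(\Var_Pf)^{1/2}+C\TV(P,P_0)\|f\|_\HH ,
\]
where we used $\inf p_0>0$ and $\|f\|_\infty\le C\|f\|_\HH$. Lemma
\ref{calculus}(ii) and (\ref{contract}) give
\[
\Var(Uh)\le C\{\eps^2+E\TV(P,P_0)^2\}\le C\rho_n^2 .
\]
This proves (iii).

The functions $h$ of this form are dense in $\HH$. Indeed, if $f\in\HH$ is
orthogonal to all of them, the choice $\nu=f$ gives $\int f^2d\mu=0$, and so $f=0$.
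By Lemma \ref{calculus}(ii), $\Var\{U(a_j-h)\}\le\|a_j-h\|_\HH^2$ for all data.
Hence $v\to0$ under A3, which proves (ii).\done

\pf{Proof of Theorem \ref{t3}} Apply Theorem \ref{t1} to $P$ and to $P^\star$. From
(\ref{Q}) and (\ref{bias}),
\[
\TV(Q_{\bar P},Q_{P_n})\le C(\Delta_2+\eps\Delta_3)\le C\eta_n\rho_n .
\]
This proves (i).

Under A3 the bound in (i) is $O(\eps\rho_n)$. Under A4,
$Ua=\int\nu W\,d\mu=\int\nu\log p_W\,d\mu$. Since
$P_0\{\log(p_W/p_0)\}_+\le\TV(P,P_0)$, (\ref{mean}) and (\ref{contract}) give
\[
|n(\bar P-P_n)a-b|\le C\,EP_0|\log(p_W/p_0)|
\le C\,E\{\KL(P_0\|P)+2\TV(P,P_0)\}\le C\rho_n\sqrt{\log n}.
\]
This tends to zero by A5. Translating $Q_{P_n}$ by $y$ changes it by $O(|y|)$ in
total variation. On the $\sqrt n$ scale, the shifts in (i) and (ii) differ by
$\eps\{n(\bar P-P_n)a-\hat b_n\}=o(\eps)$. This proves (ii).

For (iii), let $s_n^2=\Sigma_{P_n}$ and $z=\Phi^{-1}(\gamma)$. The bounds just
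obtained, and (\ref{bias}), show that on $\Omega_n$ the posterior distribution
function of $\sqrt n(Pa-P_na)/s_n$ is
\[
\Phi(y)-\eps\phi(y)\{b/\sigma+\lambda(y^2-1)/3\}+o(\eps),
\]
uniformly in $y$ and in the data. Its $\gamma$-quantile is therefore
$y_n+o(\eps)$, uniformly on $\Omega_n$, where
$y_n=z+\eps\{b/\sigma+\lambda(z^2-1)/3\}$. Put $t_n=\sqrt n(P_n-P_0)a/s_n$. For
variables with a finite third moment and a nonzero absolutely continuous
component, Hall (1987) proved that, uniformly in $y$,
\[
P_0^n(t_n\le y)=\Phi(y)+\eps\lambda(2y^2+1)\phi(y)/6+o(\eps).
\]
The complement of $\Omega_n$ has probability $O(n^{-2})$, so the coverage
probability equals
\[
P_0^n(t_n\ge-y_n)+o(\eps)=\gamma+\eps\phi(z)
\Big\{\frac b\sigma+\frac{\lambda(z^2-1)}3-\frac{\lambda(2z^2+1)}6\Big\}+o(\eps).
\]
The expression in braces is $b/\sigma-\lambda/2$. The correction is the same for
$\gamma$ and $1-\gamma$, so it cancels for equal-tailed intervals.\done

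\pf{Proof of Theorem \ref{t4}} Let $g\in\mathcal C^s$ with $0<s<r$. Its
Littlewood--Paley truncation $h$ at frequency $2^j$ satisfies
$\|g-h\|_\infty\le C2^{-js}$ and $\|h\|_\HH\le C2^{j(r-s)}$. Choosing
$2^j\asymp n^{1/(2r)}$ gives $\delta_n(g)\le C\theta_n$, where
$\theta_n=n^{-s/(2r)}$. The space $\mathcal C^s$ is an algebra, so
$\eta_n=O(\theta_n)$ for $a\in\mathcal C^s$. Theorem \ref{t3}(i) now gives both
upper bounds; in (i) we may first decrease $s$ so that $r/2<s<r$.

For the lower bound, let $s\le r/2$ and let $a$ be the function in (ii). Then
$\eps\le\theta_n^2$ and $\rho_n=o(\theta_n)$. Define
\[
J_n(P)=\inf_{h\in\HH}\{\Var_P(a-h)+\|h\|_\HH^2/n\}.
\]
For $Y=\sqrt nPa$, the smallest possible $\Lambda^2$ in Lemma \ref{calculus}(ii) is
\[
\sup_{f\in\HH}\{2\sqrt n\Cov_P(a,f)-n\Var_Pf-\|f\|_\HH^2\}=\Var_Pa-J_n(P).
\]
This is continuous in $w$, because $p_w/p_{w'}\le e^{2\|w-w'\|_\infty}$. Hence
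\begin{equation}\label{deficit}
\sigma_n^2:=n\Var(Pa)\le\Var_{\bar P}a-EJ_n(P).
\end{equation}

We claim that there are $c,c_0>0$ such that $J_n(P)\ge c\theta_n^2$ whenever
$\TV(P,P_0)\le c_0$. Fix an integer $m>r$. Let $\nabla_t$ be the $m$th-order
difference operator in $x_1$ with step $t=2^{-j-1}\asymp n^{-1/(2r)}$. At frequency
$l$ its Fourier multiplier has modulus $|e^{2\pi il_1t}-1|^m$. Therefore
\[
\|\nabla_ta\|_{L^2(\mu)}\ge c_1t^s,\qquad\|\nabla_ta\|_\infty\le Ct^s,\qquad
\|\nabla_th\|_{L^2(\mu)}\le Ct^r\|h\|_\HH ,
\]
the first bound coming from the frequency $2^j$ alone. Let $\Gamma$ be the set of
$x$ such that $p_W\ge p_0/2$ at all $m+1$ points used by $\nabla_t$ at $x$. Then
$\mu(\Gamma^c)\le C\TV(P,P_0)$. For small $c_0$, the first two bounds give
$\|1_\Gamma\nabla_ta\|_{L^2(\mu)}\ge c_1t^s/2$. Since $\nabla_t$ annihilates
constants and $\inf p_0>0$, every $h\in\HH$ satisfies
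\[
c_1t^s/2\le\|1_\Gamma\nabla_t(a-h)\|_{L^2(\mu)}+\|\nabla_th\|_{L^2(\mu)}
\le C\{\Var_P(a-h)\}^{1/2}+C\eps\|h\|_\HH .
\]
This proves the claim. By (\ref{contract}), $EJ_n(P)\ge c\theta_n^2/2$ for large $n$.

On the other hand, (\ref{bias}) gives
\[
\sigma_n^{\star2}:=n\Var(P^\star a)=\frac n{n+1}\Var_{P_n}a
=\Var_{\bar P}a+o(\theta_n^2).
\]
Together with (\ref{deficit}), this shows that
$\sigma_n^{\star2}-\sigma_n^2\ge c\theta_n^2/4$ for large $n$.

Since $\eps\le\theta_n^2$, Lemma \ref{moments}(i) gives $H_j=O(\theta_n^2)$ for each
$j\ge3$. By Lemma \ref{hermite} with $m=3$, for $0<\xi\le1$,
\[
\big|Ee^{i\xi\sqrt nPa}\big|=e^{-\sigma_n^2\xi^2/2}+O(\theta_n^2\xi^3+\theta_n^3).
\]
The same holds for $P^\star a$, with $\sigma_n^\star$ in place of $\sigma_n$. The
modulus of a characteristic function does not change under translation. Hence, for
some $c_2>0$,
\[
2\mathcal D_n(a)\ge c_2\theta_n^2\xi^2-C\theta_n^2\xi^3-C\theta_n^3 .
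\]
Fixing a sufficiently small $\xi$ completes the proof.\done

\end{document}
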